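# The Sign Problem Survives in the Graph-Cover Limit of Double-Edge Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a factor graph with nonnegative local functions, the average partition function of the $M$-covers grows at a rate obtained by minimizing the Bethe free energy function. Huang and Vontobel sought a counterpart for double-edge factor graphs (DE-FGs), which describe norms of quantum tensor-network states. They conjectured that the rate is given by the best fixed point of the sum-product algorithm (SPA), and they asked for a primal Bethe free energy function.

We prove two impossibility results for DE-FGs with binary alphabets and positive definite local functions. First, for every fixed $\kappa<1$, approximating the logarithmic growth rate of an $n$-node DE-FG with additive error below $n^\kappa$ is hard for the exact-counting class $\mathrm{C_=P}$. This holds with node degrees bounded by a large constant. Hence, unless the polynomial hierarchy collapses, no efficiently evaluated max–min formula with a bounded number of alternations gives the rate. Second, when degrees are unrestricted, the rate is not given, even up to an additive constant, by any fixed number of maximizations and minimizations of a sum of continuous local terms over a compact belief space. This second result is unconditional.

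Both results hold for typical covers as well as for the average, and the construction also refutes the conjecture. The proofs show that graph covers can evaluate complex saddle-point integrals in which the integer multiplicity of one saddle point is a signed count of satisfying assignments.

## I. Introduction

For a standard factor graph (S-FG), the local functions are nonnegative and the SPA has a variational meaning: its positive fixed points correspond to stationary points of the Bethe free energy function [2]. Vontobel [3] showed that the minimum of this function gives the growth rate of the average partition function of the $M$-covers. Passing to large covers therefore turns a counting problem into an optimization problem with a local objective. This is the basis of several bounds on partition functions, such as that of Ruozzi [4].

In a DE-FG [5], each local function is a positive semidefinite (PSD) matrix. The partition function is the squared norm of a projected entangled pair state (PEPS) [6], and positive definite (PD) matrices correspond to injective PEPS. The SPA on such graphs is now a common tool in quantum simulation [7].

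Huang and Vontobel [1] asked whether large covers simplify DE-FGs in the same way. They conjectured that the graph-cover limit equals the largest Bethe value of an SPA fixed point. They proved this when one configuration dominates after a loop-calculus transform. Their open problems include overcoming the sign problem in the limit $M\to\infty$ and extending the primal Bethe free energy function to DE-FGs. Related developments are as follows.

- Huang [8] wrote the average over covers as an integral by means of the symmetric subspace.
- Zhou and Vontobel [9] proposed a Bethe free energy function for the DE-FG of a complex permanent. It has stationarity conditions but lacks the classical convexity properties.
- Midha *et al.* [10] proved convergence of the SPA and of its cluster corrections for strongly injective PEPS.
- Tindall *et al.* [7] noted that the message-based free energy of a PEPS is unbounded below. They asked whether the guarantees of methods that minimize a free energy extend to tensor networks.

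We show that large covers do not reduce DE-FGs to local optimization. The following example contains the underlying mechanism.

**Example 1.** Let $A$ be a polynomial and let $g\neq0$ be real. As $M\to\infty$,
$$
\int_0^\infty e^{-M(t-g)^2}A(t)\,dt=[g>0]\cdot\int_{-\infty}^{\infty}e^{-M\tau^2}A(g+\tau)\,d\tau+O\big(e^{-Mg^2}\big).
$$
The integral on the right is an entire function of $g$. The test "$g>0$" appears only as an integer coefficient, which does not depend on $A$.

Now let $g$ depend on further integration variables. Different regions with $g>0$ can then be moved onto one common complex contour, where their coefficients add with signs. If the sum is zero, the contributions cancel for every $A$. Such a cancellation can survive noise. $\square$

### A. Main Contributions

All results concern binary DE-FGs with PD local functions.

1. **Hardness (Theorem 15).** For degrees bounded by an absolute constant, approximating the logarithm of the graph-cover limit with error below $n^\kappa$, $\kappa<1$, is $\mathrm{C_=P}$-hard. The corresponding problem for S-FGs is in NP.
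2. **No local variational principle (Theorem 18).** For unrestricted degrees, the limit is not given by any max–min formula with continuous local terms, a compact belief space, and a fixed number of alternations. In particular, no primal Bethe free energy function of this kind satisfies the graph-cover theorem.
3. **The conjecture of [1] is false (Corollary 20).** This is a by-product of the construction for the second result.

The proofs have three ingredients.

1. **Counting with a saddle point.** We construct a trigonometric polynomial $S$ such that a signed count of satisfying assignments multiplies the leading term of every Fourier coefficient of $e^{MS}$.
2. **Realization by covers.** We construct a DE-FG whose covers evaluate these Fourier coefficients. Each integration variable is the collective phase of a ferromagnet spread over the $M$ sheets.
3. **A fixed interface.** Two arbitrarily large DE-FGs, joined through a fixed finite set of nodes, can test two arbitrary integers for equality. A local variational formula cannot do this.

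Several tools are inherited. Example 1 is the error-function form of the Stokes phenomenon [13]. Integer multiplicities of saddle points come from Picard–Lefschetz theory [14]. We use the symmetric-subspace integral [8], [17] and the ordered phase of the XY model. The argument with types in Appendix E is a quantitative version of the composition method of logic [18]. To the best of our knowledge, the constructions of Sections III and IV and the two theorems are new.

**Comparison with related work.** Contracting a given PEPS is #P-hard [11], and hardness persists for injective PEPS [12]. Those results concern the exact partition function, which the Bethe approximation is meant to avoid. Ours concern the limit over random, locally tree-like covers. Methods for determining saddle-point multiplicities are developed in [15], [16]. Proposition 10 indicates why that task is difficult in high dimension.

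### B. Basic Notations and Definitions

We write $[L]=\{1,\dots,L\}$, and $[P]\in\{0,1\}$ for the truth value of a statement $P$. The imaginary unit is $\mathrm i$. Integrals over powers of $\mathbb T=\mathbb R/2\pi\mathbb Z$ use the uniform probability measure, and $\hat h(Q)=\int h(X)e^{-\mathrm iQ\cdot X}dX$. For an integer vector, $|Q|$ is the $\ell_1$-norm. For a binary word $y$, the standard basis vector indexed by $y$ is $\mathbf e_y$.

Section II recalls the setting. Section III constructs the integral, and Section IV realizes it by covers. Sections V and VI contain the two theorems, and Section VII lists open problems. The longer proofs are in the appendices.

## II. Double-Edge Normal Factor Graphs and Finite Graph Covers

As in [1], we use normal factor graphs (NFGs), whose variables sit on edges. Parallel edges are allowed.

**Definition 2.** A *binary DE-NFG* $\mathsf N$ is a finite graph $(\mathcal F,\mathcal E)$ with a PSD *Choi matrix* $\mathbf C_f$ at every node $f$. The rows and columns of $\mathbf C_f$ are indexed by $\{0,1\}^{\partial f}$, where $\partial f$ is the set of edges at $f$. The partition function is
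$$
Z(\mathsf N)=\sum_{y,y'\in\{0,1\}^{\mathcal E}}\ \prod_{f}\mathbf C_f(y_{\partial f},y'_{\partial f}).
$$
We call $\mathsf N$ *PD* if every $\mathbf C_f$ is PD. An S-NFG is the special case of diagonal Choi matrices. $\triangle$

The partition function is nonnegative [1, Appendix A]. Being multilinear, it is therefore monotone in every $\mathbf C_f$ for the PSD order.

**Definition 3.** The random $M$-cover $\hat{\mathsf N}_M$ has $M$ copies of every node. For each edge, the copies of its endpoints are matched by an independent uniform permutation of $[M]$. The degree-$M$ Bethe partition function is $Z_{\mathrm B,M}(\mathsf N)=(\mathbb E\,Z(\hat{\mathsf N}_M))^{1/M}$. For PD $\mathsf N$, put
$$
\overline L(\mathsf N)=\limsup_{M\to\infty}\log Z_{\mathrm B,M}(\mathsf N),\qquad
\underline L(\mathsf N)=\liminf_{M\to\infty}\tfrac1M\,\mathbb E\log Z(\hat{\mathsf N}_M).
$$
By Jensen's inequality, $\underline L\le\overline L$. $\triangle$

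We use the following standard martingale inequality.

**Lemma 4** ([19])**.** Let $Y$ be a real function of $k$ independent uniform permutations of $[M]$. Suppose that composing one of them with a transposition changes $Y$ by at most $\Delta$. Then $\log\mathbb E\,e^{t(Y-\mathbb EY)}\le t^2\Delta^2kM/2$ for all real $t$. $\square$

**Remark 5.** Let $\mathsf N$ be PD. A transposition affects two copies of one endpoint of an edge. Replacing their Choi matrices by identity matrices changes $\log Z$ by $O(1)$, by monotonicity, and afterwards the transposition has no effect. So Lemma 4 applies to $\log Z(\hat{\mathsf N}_M)$. With probability tending to one, $\frac1M\log Z(\hat{\mathsf N}_M)$ is within $o(1)$ of $[\underline L,\overline L]$. Statements about this interval thus cover both typical covers and the average.

Taking $k$ disjoint copies of $\mathsf N$ multiplies $\underline L$ and $\overline L$ by $k$. Multiplying one Choi matrix by $e^x$ adds $x$ to both. $\triangle$

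We also recall the SPA for a PD DE-NFG. Let $\langle A,B\rangle=\sum_{y,y'}A(y,y')B(y,y')$. A message $\mu_{e,f}$ entering $f$ along $e$ is a PSD matrix, which we normalize to trace one. The *output* $o_{f,e}$ is the contraction of $\mathbf C_f$ with the messages entering along the other edges. Its eigenvalues lie between the extreme eigenvalues of $\mathbf C_f$. A *fixed point* satisfies $\mu_{e,f'}\propto o_{f,e}$ in both directions of every edge $e=(f,f')$. The *Bethe value* of $\mu$ is
$$
\frac{\prod_fZ_f}{\prod_eZ_e},\qquad Z_f=\Big\langle\mathbf C_f,\bigotimes_{e\in\partial f}\mu_{e,f}\Big\rangle,\qquad Z_e=\langle\mu_{e,f},\mu_{e,f'}\rangle .
$$
The set of fixed points is compact, and it is nonempty by Brouwer's theorem. The largest Bethe value on it is denoted by $Z^*_{\mathrm{B,SPA}}(\mathsf N)$.

**Conjecture 6** (Huang and Vontobel [1])**.** Every DE-NFG satisfies $\overline L(\mathsf N)=\log Z^*_{\mathrm{B,SPA}}(\mathsf N)$. $\square$

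## III. Signed Counts as Saddle-Point Multiplicities

**Definition 7.** A *constraint system* $\varphi$ has $N$ Boolean variables and $J$ constraints. Each constraint is a relation on one, two, or three distinct variables, and each variable occurs in at most three constraints. The *signed count* is
$$
\chi(\varphi)=\sum_{\ell\in\{0,1\}^N}[\ell\text{ satisfies }\varphi]\cdot(-1)^{|\ell|}.\qquad\triangle
$$

The two values of a variable will be two arcs of the unit circle. Both arcs can be deformed onto the same real segment, with opposite orientations.

**Lemma 8.** Let $z_*=0.95$. There are a polynomial $p$ with rational coefficients and a number $\theta_0\in(0,1/2)$ such that:

1. $\operatorname{Re}p\le1$ on the closed unit disc;
2. $p(z)=-(z-z_*)^2\,\tilde p(z)$, where $\tilde p>0$ on $[-1,1]$;
3. $\operatorname{Re}p\le-7$ within distance $\theta_0$ of $[-1,0]\cup\{1\}$.

*Proof.* The map $y=(z-z_*)/(1-z_*z)$ preserves the unit disc. Put
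$$
p_0(z)=\frac{-2y^2}{1.1-y^2}=-(z-z_*)^2\,\tilde p_0(z).
$$
The function $\tilde p_0$ is holomorphic near the closed disc and positive on $[-1,1]$. On the disc, $\operatorname{Re}p_0\le2-2.2/2.1<1$. On $[-1,0]\cup\{1\}$ we have $z_*^2\le y^2\le1$, so $p_0<-9$. Let $\tilde p$ be a sufficiently long Taylor polynomial of $\tilde p_0$, and then take $\theta_0$ small. $\blacksquare$

Let $\Gamma_1=\{e^{\mathrm i\theta}:\theta_0\le\theta\le\pi-\theta_0\}$, let $\Gamma_0$ be its complex conjugate, and let $\Gamma_*$ be the rest of the circle. Let $\Pi_1$ be the polygonal path
$$
e^{\mathrm i\theta_0}\ \to\ 1\ \to\ \theta_0\ \to\ e^{\mathrm i(\pi-\theta_0)},
$$
and let $\Pi_0$ be its complex conjugate, traversed backwards. Fix an integer $\rho\ge2$ such that both paths lie in $\mathbb A=\{e^{-\rho}\le|z|\le1\}$.

The counterclockwise arc $\Gamma_\ell$ is homotopic to $\Pi_\ell$ in $\mathbb A$, because both lie in the same half of $\mathbb A$. The path $\Pi_\ell$ traverses $[\theta_0,1]$ with orientation $(-1)^\ell$, and $p\le0$ there. On its other two segments, and on $\Gamma_*$, we have $\operatorname{Re}p\le-7$.

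Consider a relation $c$ of arity $k\le3$. By the Weierstrass theorem, there is a Laurent polynomial $g_c$ over $\mathbb Q[\mathrm i]$ that is real on the unit torus, positive on $\Gamma_{\ell_1}\times\dots\times\Gamma_{\ell_k}$ when $\ell$ satisfies $c$, and negative there otherwise. Scale it so that $|g_c|\le1/8$ on $\mathbb A^k$. There are finitely many relations, so some $\tau_0\in(0,1/8]$ bounds $|g_c|$ from below on all these products of arcs. Fix an integer $K\ge4/\tau_0^2$. None of these choices depends on $\varphi$.

**Definition 9.** Give each variable $v$ of $\varphi$ an angle $X_v$, and put $z_v=e^{\mathrm iX_v}$. Give each constraint $c$ a pair of angles $\alpha_c\in\mathbb T^2$. With $t(\alpha)=\sin^2(\alpha_1/2)+\sin^2(\alpha_2/2)$, define
$$
S_\varphi=\sum_vp(z_v)-K\sum_c\big(t(\alpha_c)-g_c(z)\big)^2.\tag{1}
$$
This is a trigonometric polynomial in $n=N+2J$ angles. $\triangle$

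Expanding each summand of (1) gives a real constant and $O(n)$ monomials. Their degrees and coefficients are bounded by absolute constants, and each angle occurs in $O(1)$ of them.

For a trigonometric polynomial $S$ on $\mathbb T^n$ and real $M>0$, write
$$
I_M(Q)=\int_{\mathbb T^n}e^{MS(X)-\mathrm iQ\cdot X}\,dX,\qquad Q\in\mathbb Z^n .
$$

**Proposition 10.** Let $S=S_\varphi$. There is a constant $C_\varphi$ such that, for all $M>0$ and all $Q$,
$$
|I_M(Q)|\le C_\varphi\,\big(|\chi(\varphi)|+e^{-M}\big)\,e^{\rho|Q|}.\tag{2}
$$
If $\chi(\varphi)\neq0$, then $|I_M(0)|\ge M^{-C_\varphi}$ for all large $M$.

*Proof.* See Appendix A. $\blacksquare$

The uniformity in $Q$ makes the cancellation robust. It persists when $e^{MS}$ is multiplied by any function that is holomorphic and not too large on a strip around the real torus.

## IV. Realizing an Integral by Graph Covers

We need two devices. The first gives the $M$ sheets of a cover a common continuous phase. The second integrates over this phase coherently.

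### A. The Phase Reference

Let $\mathsf K(x)=|5+2e^{\mathrm ix}|^2/29=1+\frac{20}{29}\cos x$. For $r\ge2$ independent uniform permutations $\sigma_1,\dots,\sigma_r$ and for $x\in\mathbb T^M$, put
$$
W(x)=\prod_{j\in[r]}\prod_{m\in[M]}\mathsf K\big(x_m-x_{\sigma_j(m)}\big),\qquad\zeta(x)=\frac1M\sum_me^{\mathrm ix_m}.
$$
Under the weight $W$, the argument of $\zeta$ is free. The next lemma controls its modulus.

**Lemma 11.** The limit $\log\Phi_r=\lim_M\frac1M\mathbb E\log\int W\,dx$ exists, and $\Phi_2=750/749$. For $t\ge0$ and $\xi\in[0,1]$, define the nonnegative quantity
$$
\omega_{r,\xi}(t)=\limsup_{M\to\infty}\frac1M\log\mathbb E\int W\,e^{tM\,||\zeta|-\xi|}\,dx-\log\Phi_r .
$$

1. For $\xi=168/535$, there is $c_1\in(0,1]$ such that $\omega_{2,\xi}(t)=O(t^{1+c_1})$ as $t\to0$.
2. For every fixed $t$, we have $\omega_{r,1}(t)\to0$ as $r\to\infty$.

*Proof.* See Appendix B. $\blacksquare$

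### B. The Charge Meter

Averaging over a common phase amounts to selecting total charge zero. A classical network can do this approximately. The *exterior function* of an NFG with half edges is its sum over all internal variables.

**Lemma 12.** Fix an integer $\lambda\ge1$. Let $D\ge1$ and $0\le D^-\le D$ be integers, and let $1/\eta$ be a positive integer. In time polynomial in $D/\eta$, one can construct a binary S-NFG with $D$ half edges, degrees at most three, and strictly positive rational local functions that has the following property.

Let $F$ be the exterior function of its random $M$-cover. For $y\in\{0,1\}^{D\times M}$, put $Q=|y|-MD^-$. Then, uniformly in $y$ and $M$,
$$
\log\mathbb E\,F(y)\le-\lambda|Q|+\eta M,\qquad
\mathbb E\log F(y)\ge-3\lambda|Q|-\eta M-O(1).
$$

*Proof.* See Appendix C. $\blacksquare$

### C. The Construction

Fix a positive integer $k_0$, and put $\lambda=2\rho+1$. Consider
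$$
S(X)=s_0+\sum_{a\in\mathcal A}s_ae^{\mathrm ik_a\cdot X},\qquad X\in\mathbb T^n,\quad s_0\in\mathbb R,\quad1\le|k_a|\le k_0 .
$$
A frequency may be listed more than once.

**Definition 13.** Choose $\xi\in[1/4,1]$. For every $w\in[n]$, choose an integer $r_w\ge2$ and a meter accuracy $\eta_w$. The DE-NFG $\mathsf N(S)$ has a *site node* $V_w$ for each $w$ and is built as follows.

1. For each $w$ there are $r_w$ *bond nodes*. Each is joined to $V_w$ by two edges, which have the signs $+1$ and $-1$. Its Choi matrix is $uu^{\mathsf H}$ with $u=(5\mathbf e_{00}+2\mathbf e_{11})/\sqrt{29}$.
2. For each $a\in\mathcal A$ there is a *coupling node*. It is joined to each $V_w$ by $|k_{a,w}|$ edges, which have the sign of $k_{a,w}$. Its Choi matrix is $uu^{\mathsf H}$ with $u=\mathbf e_{0\cdots0}+\tilde s_a\mathbf e_{1\cdots1}$ and $\tilde s_a=s_a\xi^{-|k_a|}$.
3. Suppose that $V_w$ now has $D_w$ signed edges, of which $D_w^-$ are negative. Join $V_w$ by $D_w$ further edges to a meter from Lemma 12 with parameters $\lambda,D_w,D_w^-,\eta_w$.
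4. The *charge* of a word on the signed edges of $V_w$ is its signed sum. Let $\mathbf 1_b$ be the indicator vector of the words of charge $b$. Let $y(b)\in\{0,1\}^{D_w}$ consist of $b+D_w^-$ ones followed by zeros. The Choi matrix of $V_w$ is $\sum_b\mathbf 1_b\mathbf 1_b^{\mathsf T}\otimes\mathbf e_{y(b)}\mathbf e_{y(b)}^{\mathsf T}$, where $-D_w^-\le b\le D_w-D_w^-$.
5. Finally, add $\epsilon_f\mathbf I$, with $\epsilon_f>0$, to the Choi matrix of every site, bond, and coupling node $f$.

The result is binary and PD. $\triangle$

**Proposition 14.** There is a constant $C$, depending only on $k_0$ and $\rho$, for which the following holds. Suppose that $|s_a|\le1/C$ for all $a\in\mathcal A$. Put $t_w=\sum_{a:\,k_{a,w}\ne0}|s_a|$ and
$$
\Psi=\sum_w\log\Phi_{r_w}-2s_0,\qquad
\mathrm{err}=C\sum_a|s_a|^2+\sum_w\big(\omega_{r_w,\xi}(Ct_w)+\eta_w\big)+\sum_f\epsilon_fC^{\deg f}.\tag{3}
$$

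1. If $|I_M(Q)|=O(e^{\gamma M+\rho|Q|})$ uniformly in $M$ and $Q$, then $\overline L(\mathsf N(S))\le\Psi+2\gamma+\mathrm{err}$.
2. If $|I_M(0)|\ge e^{-o(M)}$, then $\underline L(\mathsf N(S))\ge\Psi-\mathrm{err}$.

*Proof.* See Appendix D. $\blacksquare$

We apply this to $S=\delta S_\varphi$ with small $\delta>0$, so that $k_0$ and $C$ are absolute constants. Proposition 10, with $\delta M$ in place of $M$, gives
$$
\begin{aligned}
\chi(\varphi)\neq0&\ \Longrightarrow\ \Psi-\mathrm{err}\le\underline L\le\overline L\le\Psi+\mathrm{err},\\
\chi(\varphi)=0&\ \Longrightarrow\ \overline L\le\Psi-2\delta+\mathrm{err}.
\end{aligned}\tag{4}
$$

## V. Hardness of the Graph-Cover Limit

For a Boolean circuit $\mathcal C$ with gates of fan-in at most two, let $\operatorname{gap}(\mathcal C)=\sum_x(-1)^{\mathcal C(x)}$. Deciding whether $\operatorname{gap}(\mathcal C)=0$ is the canonical complete problem for $\mathrm{C_=P}$ [20].

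**Theorem 15.** There is an absolute constant $d$ such that the following holds for every fixed $\kappa\in(0,1)$. From a circuit $\mathcal C$ one can compute, in polynomial time, a binary PD DE-NFG $\mathsf N$ with degrees at most $d$ and entries in $\mathbb Q[\mathrm i]$ such that
$$
\operatorname{gap}(\mathcal C)\neq0\ \Longrightarrow\ \underline L(\mathsf N)\ge|\mathcal F|^\kappa,\qquad\quad
\operatorname{gap}(\mathcal C)=0\ \Longrightarrow\ \overline L(\mathsf N)\le-|\mathcal F|^\kappa .
$$

*Proof.* Introduce a variable for every input and every gate, and a constraint for every gate. Replace each variable by a nonempty chain of copies linked by equality constraints, using a separate copy for each occurrence. Pad the chains so that the chain of the output has odd length and all others have even length. This gives a constraint system $\varphi$ with $\chi(\varphi)=\operatorname{gap}(\mathcal C)$.

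Build $\mathsf N(\delta S_\varphi)$ with $1/\delta$ an integer, $r_w=2$, $\xi=168/535$, and $\eta_w=\epsilon_f=\delta^2$. Each angle occurs in $O(1)$ monomials of bounded degree. Hence all node degrees are bounded by an absolute constant, and $t_w=O(\delta)$. By (3) and Lemma 11,
$$
\mathrm{err}=O(n\,\delta^{1+c_1}).
$$
So $\mathrm{err}\le\delta/4$ for some $1/\delta$ polynomial in $n$.

Multiply one Choi matrix by a rational number within a factor $e^{\pm\delta/4}$ of $e^{\delta-\Psi}$. By (4), the resulting DE-NFG has $\underline L\ge\delta/2$ if the gap is nonzero and $\overline L\le-\delta/2$ otherwise. If it has $n_1$ nodes, take $k$ disjoint copies with $k\delta/2\ge(kn_1)^\kappa$. A polynomial value of $k$ suffices. $\blacksquare$

**Corollary 16.** Fix $\kappa\in(0,1)$ and an integer $q$. Let $\mathsf F$ be a rational-valued function computable in polynomial time, and let $\beta^1,\dots,\beta^q$ range over binary strings of length polynomial in the description of $\mathsf N$. Suppose that
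$$
\max_{\beta^1}\min_{\beta^2}\max_{\beta^3}\cdots\ \mathsf F(\mathsf N,\beta^1,\dots,\beta^q)
$$
is at distance less than $|\mathcal F|^\kappa$ from $[\underline L(\mathsf N),\overline L(\mathsf N)]$ for every binary PD DE-NFG over $\mathbb Q[\mathrm i]$ with degrees at most $d$. Then the polynomial hierarchy collapses.

*Proof.* Positivity of the displayed value is a $\Sigma_q^{\mathrm p}$ property. Theorem 15 therefore gives $\mathrm{C_=P}\subseteq\Pi_q^{\mathrm p}$. Answers to counting queries can be guessed and then checked with a $\mathrm{C_=P}$ oracle. Together with Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ [21], this yields $\mathrm{PH}\subseteq\mathrm{NP}^{\mathrm{C_=P}}\subseteq\Sigma^{\mathrm p}_{q+1}$. $\blacksquare$

For S-NFGs, such a formula exists with $q=1$. By [3], one can maximize the negative Bethe free energy over beliefs with polynomially many digits.

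## VI. Nonexistence of a Local Variational Formula

Corollary 16 allows nonlocal objectives but needs a complexity assumption. For local objectives, no such assumption is needed.

**Definition 17.** A *local variational formula* consists of an integer $q$, a nonempty compact metric space $\mathcal B$, and a continuous function $\phi_{\mathbf C}:\mathcal B^{(k+1)q}\to\mathbb R$ for every PD Choi matrix $\mathbf C$ on $k$ binary edges. An *assignment* $\beta$ attaches a belief in $\mathcal B$ to every node and every edge. The value of $\mathsf N$ is
$$
\operatorname{Val}(\mathsf N)=\max_{\beta^1}\min_{\beta^2}\max_{\beta^3}\cdots\ \sum_f\phi_{\mathbf C_f}\big(\beta^1_f,\beta^1_{\partial f},\dots,\beta^q_f,\beta^q_{\partial f}\big).
$$
The dependence of $\phi_{\mathbf C}$ on $\mathbf C$ is arbitrary and need not be computable. The function may also depend on an ordering and orientation of the incident edges. $\triangle$

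Edge terms can be absorbed into node terms. For strictly positive binary S-NFGs, $\log Z_{\mathrm B}$ has this form with $q=1$ and $\mathcal B=[0,1]$, once each node belief is optimized for given edge marginals. The definition also admits density matrices and normalized messages as beliefs, as well as probability distributions over them.

**Theorem 18.** For every local variational formula and every constant $A$, there is a binary PD DE-NFG $\mathsf N$ such that $\operatorname{Val}(\mathsf N)$ is at distance more than $A$ from $[\underline L(\mathsf N),\overline L(\mathsf N)]$.

*Proof.* See Appendix E. $\blacksquare$

The proof uses the following family, whose degrees are not uniformly bounded.

**Proposition 19.** There are a number $\delta>0$, a finite set $\mathsf I$ of binary PD nodes, and binary PD DE-NFGs $\mathsf A_i$, $\mathsf B_j$ ($i,j\ge2$) with half edges, which have the following property. Attaching $\mathsf A_i$ and $\mathsf B_j$ to fixed sockets of $\mathsf I$ gives a DE-NFG $\mathsf N_{ij}$ with
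$$
-\tfrac14\delta\le\underline L(\mathsf N_{ij})\le\overline L(\mathsf N_{ij})\le\tfrac14\delta\quad(i\ne j),\qquad\quad\overline L(\mathsf N_{ii})\le-\tfrac74\delta.\tag{5}
$$
No edge joins $\mathsf A_i$ to $\mathsf B_j$, and no edge joins two nodes of $\mathsf I$.

*Proof.* Let $\varphi_{ij}$ consist of the consecutive inequalities in
$$
y_{j-1}\le\dots\le y_1\le u\le x_1\le\dots\le x_{i-1}.
$$
In addition, every variable except $u$ has a twin that is constrained to equal it. The sign of a solution is then $(-1)^u$. There are $i$ solutions with $u=0$ and $j$ solutions with $u=1$. Thus $\chi(\varphi_{ij})=i-j$.

Assign to side A the angles of $u$, of the $x$-variables and their twins, and of the constraints among these variables. Assign all other angles to side B. Only the constraint $y_1\le u$ produces monomials that involve both sides. These monomials do not depend on $i$ or $j$. Their coupling nodes in $\mathsf N(\delta S_{\varphi_{ij}})$ form $\mathsf I$.

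Take $\xi=1$. The monomials of $\mathsf I$ contribute $O(\delta^2)$ to the first sum in (3). Fix $\delta$, and then the numbers $\epsilon_f$ for $f\in\mathsf I$, so that Proposition 14 applies and $\mathsf I$ contributes at most $\delta/12$ to $\mathrm{err}$.

On side A, split every monomial outside $\mathsf I$ into many equal parts. This makes their contribution to $\sum_a|s_a|^2$ arbitrarily small and leaves $t_w$ unchanged. Next take the $r_w$ large, using item 2 of Lemma 11. Finally take the $\eta_w$ and $\epsilon_f$ small. Side A then contributes at most $\delta/12$, and all choices depend only on $i$. Treat side B in the same way.

The number $\Psi$ is the sum of a term depending on $i$ and a term depending on $j$. Rescaling one node on each side removes it. Now (5) follows from (4). $\blacksquare$

The quantity $Z^*_{\mathrm{B,SPA}}$ is defined through fixed-point equations, so it does not fall directly under Definition 17. The same family nevertheless excludes it.

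**Corollary 20.** Conjecture 6 fails for some binary PD DE-NFG.

*Proof.* See Appendix F. $\blacksquare$

## VII. Conclusion and Open Problems

For S-NFGs, the graph-cover limit replaces counting by local optimization. For DE-NFGs, exact counting remains present in the limit, even with binary alphabets and PD Choi matrices. The sign problem met in [1] is therefore a property of the limit itself.

Our results do not exclude that the limit is always the Bethe value of *some* SPA fixed point. Nor do they exclude characterizations by global objects without short descriptions, such as integration cycles. The following questions remain.

- **Small degree and good conditioning.** The constant $d$ is large and has not been computed. Some of our Choi matrices have exponentially small eigenvalues. Does Theorem 15 hold for degree three and bounded condition number? Does Theorem 18 hold for bounded degree?
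- **Extensive error.** Is an approximation within $\varepsilon|\mathcal F|$ still $\mathrm{C_=P}$-hard for some constant $\varepsilon>0$?
- **The exact complexity.** We have given only a lower bound. Is the approximation problem also PP-hard?

## Appendix A: Proof of Proposition 10

*Step 1: one constraint.* For $q\in\mathbb Z^2$ and real $g$, let
$$
E_q(g)=\int_{\mathbb T^2}e^{-MK(t(\alpha)-g)^2-\mathrm iq\cdot\alpha}\,d\alpha .
$$
Clearly $|E_q(g)|\le1$. With $(u_1,u_2)=\sqrt t\,(\cos\vartheta,\sin\vartheta)$, define
$$
A_q(t)=\frac1{2\pi^2}\int_0^{2\pi}\prod_{j=1}^2\frac{e^{-2\mathrm iq_j\arcsin u_j}}{\sqrt{1-u_j^2}}\,d\vartheta,\qquad
G_q(g)=\int_{-\tau_0}^{\tau_0}e^{-MK\tau^2}A_q(g+\tau)\,d\tau .
$$
The first integral is even in $\sqrt t$, so $A_q$ is holomorphic for $|t|<1$. For $|t|\le1/4$ we have $|u_j|\le1/2$ and $|\arcsin u_j|\le\pi/6$. Hence $|A_q(t)|\le e^{2|q|}$ and $\operatorname{Re}A_0(t)>0$ there. It follows that $G_q$ is holomorphic near the disc $|g|\le1/8$ and is bounded by $e^{2|q|}$ on it.

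The region $|t(\alpha)-g|\ge\tau_0$ contributes at most $e^{-4M}$ to $|E_q(g)|$. If $g\le-\tau_0$, this region is the whole torus. If $\tau_0\le g\le1/8$, the substitution $u_j=\sin(\alpha_j/2)$ and polar coordinates show that its complement contributes exactly $G_q(g)$. Thus, for real $g$ with $\tau_0\le|g|\le1/8$,
$$
E_q(g)=[g>0]\cdot G_q(g)+R_q(g),\qquad|R_q(g)|\le e^{-4M}.\tag{6}
$$

*Step 2: expansion.* Integrating out the $\alpha_c$ gives
$$
I_M(Q)=\oint\prod_cE_{Q_c}\big(g_c(z)\big)\prod_v\frac{e^{Mp(z_v)}z_v^{-Q_v}\,dz_v}{2\pi\mathrm i\,z_v}.
$$
Split each circle into $\Gamma_0,\Gamma_1,\Gamma_*$, which gives each variable a label $\ell_v\in\{0,1,*\}$. For every constraint without a starred variable, insert (6). Its indicator $[g_c>0]$ is constant on the chosen arcs and equals $[\ell\text{ satisfies }c]$. Expanding the product gives a number of terms that depends only on $\varphi$.

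Consider a term with $n_*$ starred variables and $n_R$ factors $R$. Call a variable *frozen* if it is starred, shares a constraint with a starred variable, or occurs in a factor $R$. At most $6n_*+3n_R$ frozen variables are unstarred.

All other variables meet only constraint factors $G$, and $|g_c|\le1/8$ when the arguments of $g_c$ lie in $\mathbb A$. So the integrand is holomorphic in these variables on $\mathbb A$. Move them from $\Gamma_{\ell_v}$ to $\Pi_{\ell_v}$, where $\operatorname{Re}p\le0$. The frozen variables stay on the circle, so the bounds on $E$ and $R$ still apply. By Lemma 8, the modulus of the term is at most a constant times
$$
e^{\rho|Q|}\exp\big(M(-7n_*-4n_R+6n_*+3n_R)\big)=e^{\rho|Q|-M(n_*+n_R)} .
$$

*Step 3: the main terms.* The nonzero terms with $n_*=n_R=0$ correspond to satisfying assignments $\ell$, and they all have the same holomorphic integrand. Move every variable to $\Pi_{\ell_v}$. Each piece that uses an outer segment of a path is $O(e^{\rho|Q|-7M})$. The remaining piece is $(-1)^{|\ell|}T_M(Q)$, where
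$$
T_M(Q)=\int_{[\theta_0,1]^N}\prod_cG_{Q_c}\big(g_c(z)\big)\prod_v\frac{e^{Mp(z_v)}z_v^{-Q_v}\,dz_v}{2\pi\mathrm i\,z_v}=O\big(e^{\rho|Q|}\big).
$$
Therefore
$$
I_M(Q)=\chi(\varphi)\,T_M(Q)+O\big(e^{\rho|Q|-M}\big),
$$
which proves (2).

Finally, $T_M(0)$ is a Laplace integral in the real variables $(z,\tau)$. Its exponent $\sum_vp(z_v)-K\sum_c\tau_c^2$ is real. It has a unique maximum, of value zero, at the interior point $z_v=z_*$, $\tau_c=0$, and this maximum is nondegenerate. The amplitude is nonzero there because $\operatorname{Re}A_0>0$. Hence $M^{(N+J)/2}T_M(0)$ has a nonzero limit. $\blacksquare$

## Appendix B: Proof of Lemma 11

Put $\ell=20/29$ and $v(x)=(1,\sqrt{\ell/2}\,e^{\mathrm ix},\sqrt{\ell/2}\,e^{-\mathrm ix})^{\mathsf T}$, so that $v(x)^{\mathsf H}v(x')=\mathsf K(x-x')$.

The average of the permutation operators on $(\mathbb C^k)^{\otimes M}$ equals $\binom{M+k-1}{k-1}\int(\psi\psi^{\mathsf H})^{\otimes M}d\psi$, where $\psi$ is a uniform unit vector [17]. Applying this to each $\sigma_j$ gives, for bounded $Y$,
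$$
\mathbb E\int W\,Y\,dx=\binom{M+2}2^{\!r}\int\Phi(\boldsymbol\psi)^M\,\mathbb E_{\boldsymbol\psi}[Y]\,d\boldsymbol\psi,\qquad
\Phi(\boldsymbol\psi)=\int_{\mathbb T}\prod_{j=1}^r|\psi_j^{\mathsf H}v(x)|^2dx>0.\tag{7}
$$
Under $\mathbb E_{\boldsymbol\psi}$, the $x_m$ are independent with density proportional to $\prod_j|\psi_j^{\mathsf H}v(x)|^2$. Let $\mathsf m(\boldsymbol\psi)=\mathbb E_{\boldsymbol\psi}\,e^{\mathrm ix_1}$ and $\Phi_r=\max\Phi$. By (7), $\mathbb E\int W=\Phi_r^Me^{o(M)}$.

*The limit.* Let $\mathsf T$ be the map $\psi\mapsto v(\cdot)^{\mathsf H}\psi$ from $\mathbb C^3$ to $L^{2r}(\mathbb T)$. Hölder's inequality gives $\Phi_r=\|\mathsf T\|^{2r}$. The same calculation with $v(x)\otimes v(x')\in\mathbb C^9$ gives
$$
\mathbb E\Big(\int W\Big)^2\le\binom{M+8}8^{\!r}\,\|\mathsf T\otimes\mathsf T\|^{2rM}\overset{(a)}{\le}\Phi_r^{2M}e^{o(M)} .
$$
Step $(a)$ uses $\|\mathsf T\otimes\mathsf T\|\le\|\mathsf T\|^2$, which follows from Minkowski's integral inequality because $2r\ge2$.

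By the Paley–Zygmund inequality, $\int W\ge\frac12\mathbb E\int W$ with probability $e^{-o(M)}$. Since $\log\mathsf K$ is bounded, Lemma 4 applies to $\log\int W$. Together with Jensen's inequality, this gives $\mathbb E\log\int W=M\log\Phi_r+o(M)$.

*The case $r=2$.* For a unit vector $\psi$, write $\psi^{\mathsf H}v(x)=a_0+a_1e^{\mathrm ix}+a_{-1}e^{-\mathrm ix}$. Then $|a_0|^2=1-u$ and $|a_1|^2+|a_{-1}|^2=\ell u/2$ for some $u\in[0,1]$. With $y=|a_1a_{-1}|\le\ell u/4$,
$$
\begin{aligned}
\int|\psi^{\mathsf H}v|^4
&=|a_1|^4+|a_{-1}|^4+4|a_0|^2\big(|a_1|^2+|a_{-1}|^2\big)+|a_0^2+2a_1a_{-1}|^2\\
&\le\tfrac14\ell^2u^2+2\ell u(1-u)+(1-u)^2+4(1-u)y+2y^2\\
&\le1+\tfrac2{29}u-\tfrac{749}{841}u^2\ \le\ \tfrac{750}{749}.
\end{aligned}
$$
Equality holds exactly when $u=29/749$, $|a_1|=|a_{-1}|$, and $a_0^2$ and $a_1a_{-1}$ have the same argument. Equivalently, $\psi^{\mathsf H}v(x)\propto6+\cos(x-x_0)$ for some $x_0$. Hence $\Phi_2=750/749$. By the equality case of the Cauchy–Schwarz inequality, every maximizer of $\Phi$ has a density proportional to $(6+\cos(x-x_0))^4$. For this density,
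$$
|\mathsf m|=\frac{441}{11235/8}=\frac{168}{535}=\xi .
$$

The functions $\Delta=||\mathsf m|-\xi|\le1$ and $1-\Phi/\Phi_2$ are continuous and semialgebraic on a compact semialgebraic set, and the first vanishes wherever the second does. The Łojasiewicz inequality [22, Corollary 2.6.7] therefore gives $\Delta^k\le C(1-\Phi/\Phi_2)$ for some integer $k\ge2$ and some $C$.

Bound $|\zeta-\mathsf m|$ by the largest of the four numbers $\pm\operatorname{Re}(\zeta-\mathsf m)\pm\operatorname{Im}(\zeta-\mathsf m)$. Hoeffding's lemma gives $\mathbb E_{\boldsymbol\psi}\,e^{tM|\zeta-\mathsf m|}\le4e^{t^2M}$. By (7),
$$
\omega_{2,\xi}(t)\le t^2+\max_{\Delta\ge0}\big(t\Delta-\Delta^k/C\big)=O\big(t^{1+1/(k-1)}\big).
$$

*The case $r\to\infty$.* The Gram matrix of $v(x)$ and $v(x')$ has largest eigenvalue $\mathsf K(0)+\mathsf K(x-x')$. So $|\psi^{\mathsf H}v(x)|\,|\psi^{\mathsf H}v(x')|$ is at most half of this number, and
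$$
\Phi^2\,(1-|\mathsf m|^2)\le\int(1-\cos x)\Big(\frac{\mathsf K(0)+\mathsf K(x)}2\Big)^{2r}dx=O\big(\mathsf K(0)^{2r}r^{-3/2}\big).
$$
Choosing $\psi_j\propto v(0)$ shows that $\Phi_r\ge\mathsf K(0)^{-r}\int\mathsf K^{2r}=\Omega(\mathsf K(0)^rr^{-1/2})$. Therefore $(\Phi/\Phi_r)(1-|\mathsf m|)=O(r^{-1/4})$, uniformly in $\boldsymbol\psi$.

The variables $Y_m=1-\cos(x_m-\arg\mathsf m)\in[0,2]$ have mean $1-|\mathsf m|$. They satisfy $M(1-|\zeta|)\le\sum_mY_m$ and $e^{tY_m}\le1+e^{2t}Y_m$. Now (7) gives $\omega_{r,1}(t)=O(e^{2t}r^{-1/4})$. $\blacksquare$

## Appendix C: Proof of Lemma 12

Let $H\ge D$ and $R\ge2H^3$ be integers. We first allow zero function values.

Take $D+2$ trees of equality nodes of degree at most three, so that each tree carries one bit. For $i\le D$, tree $i$ is rooted at half edge $i$. The last two trees carry *slack bits*. Each of them is rooted at a degree-one node with local function $y\mapsto8^{-\lambda Hy}$. Put
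$$
\ell_i(y)=y-D^-/D\quad(i\le D),\qquad\ell_{D+1}(y)=Hy,\qquad\ell_{D+2}(y)=-Hy .
$$
For every ordered pair $(i,j)\in[D+2]^2$, join trees $i$ and $j$ by $R$ nodes of degree two, each with local function $1-(H/R)\,\ell_i(y)\,\ell_j(y')$.

In a cover, each tree lifts to $M$ disjoint trees, which carry bits $y_{i,m}$. Condition on the permutations inside the trees, and fix these bits. Let $n_+$ and $n_-$ count the slack bits of the two kinds that equal one. Put
$$
U=\sum_{i,m}\ell_i(y_{i,m})=Q+H(n_+-n_-).
$$
Let $P$ be the product of the values of the degree-two nodes just introduced. Each value is $1-x$ with $|x|\le H^3/R\le1/2$, and the sum of all these $x$ has mean $HU^2/M$. Moreover, $-x-x^2\le\log(1-x)\le-x$, and a transposition changes $\log P$ by at most $8H^3/R$. With $\Theta=(D+2)^2H^6/R$, these facts and Lemma 4 give
$$
\mathbb E\log P\ge-HU^2/M-\Theta M,\qquad\log\mathbb EP\le-HU^2/M+64\,\Theta M .
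$$

For the upper bound, use
$$
-HU^2/M\le-\lambda|U|+\frac{\lambda^2M}{4H},\qquad|U|\ge|Q|-H(n_++n_-).
$$
The sum over the slack bits contributes $(1+(e/8)^{\lambda H})^{2M}\le\exp(2Me^{-H})$. Hence
$$
\log\mathbb EF\le-\lambda|Q|+M\Big(\frac{\lambda^2}{4H}+2e^{-H}+64\,\Theta\Big).
$$

For the lower bound, keep one assignment of the slack bits. Let $\lfloor|Q|/H\rfloor\le M$ bits of the appropriate kind equal one, so that $|U|<H$. The weight of this assignment is at least $e^{-3\lambda|Q|}$. Thus
$$
\mathbb E\log F\ge-3\lambda|Q|-H^3-\Theta M .
$$
Choose $H$ and then $R$, both polynomial in $D/\eta$, so that the coefficients of $M$ in the two error terms are at most $\eta/2$.

Finally, add $\epsilon>0$ to every value of every equality node. This does not decrease $F$. Let $T$ bound the size of a tree. Each value of the exterior function of a tree changes by at most $\epsilon\,2^{O(T)}$. Compare an arbitrary word on the outgoing edges of a lifted tree with the constant word given by its input bit, or with the zero word for a slack tree. The corresponding values of $P$ differ by a factor of at most $3^{O(T)}$. Hence $F$ grows by a factor of at most $(1+\epsilon\,2^{O(T)})^{(D+2)M}$. This is at most $e^{\eta M/2}$ for an $\epsilon$ with polynomially many digits. $\blacksquare$

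## Appendix D: Proof of Proposition 14

Here $C$ denotes constants that depend only on $k_0$ and $\rho$. Constants in $O(\cdot)$ may depend on $\mathsf N(S)$, but not on $M$, $Q$, $x$, or the cover.

*Step 1: Fourier form.* Let $Z_0$ be the partition function of the cover when all $\epsilon_f$ are zero. Give the $m$-th copy of $V_w$ an angle $x_{w,m}$. With each lifted bond or coupling node, associate the factor
$$
\sum_yu(y)\prod_ee^{\mathrm i\varsigma_ey_ex_e}.
$$
Here $e$ runs over its edges, $\varsigma_e$ is the sign of $e$, and $x_e$ is the angle of the site at the other end. Let $h(x)$ be the product of all these factors.

The coefficient $\hat h(b)$ is the total amplitude of the words whose site charges are $b=(b_{w,m})$. The site nodes force the same charges on both strands and pass them to the meters. Hence
$$
Z_0=\sum_bF(b)\,|\hat h(b)|^2,\tag{8}
$$
where $F(b)$ is the product of the exterior functions of the meters. The permutations that determine $F$ are independent of those that determine $h$.

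Let $Q(b)_w=\sum_mb_{w,m}$. Put $h_x(X)=h(x+X)$, where $X_w$ is added to every $x_{w,m}$. By Parseval's identity,
$$
\sum_{b:\,Q(b)=Q}|\hat h(b)|^2=\int|\hat h_x(Q)|^2\,dx.\tag{9}
$$

*Step 2: the exponent.* The bond factors do not depend on $X$. Their product $B(x)$ satisfies $|B(x)|^2=W(x)$, where $W$ now denotes the product over $w$ of the weights from Lemma 11.

The factor of the $m$-th copy of coupling node $a$ is $1+\tilde s_a\pi_{a,m}e^{\mathrm ik_a\cdot X}$, where $\pi_{a,m}$ depends on $x$ and has modulus one. Consider the strip
$$
\Sigma=\{X:\ |\operatorname{Im}X_w|\le2\lambda\text{ for all }w\}.
$$
On $\Sigma$ we have $|\tilde s_ae^{\mathrm ik_a\cdot X}|\le(4e^{2\lambda})^{k_0}|s_a|\le1/2$. Let $\zeta_w=\frac1M\sum_me^{\mathrm ix_{w,m}}$ and $\theta_w=\arg\zeta_w$. Taking principal logarithms of the coupling factors, write
$$
h_x(X)=B(x)\exp\big(M(S(X+\theta)-s_0)+R_x(X)\big),\qquad\mathcal R(x)=\sup_\Sigma|R_x|.\tag{10}
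$$
The function $R_x$ is periodic and holomorphic on $\Sigma$.

Put $\bar\pi_a=\frac1M\sum_m\pi_{a,m}$. The edges of node $a$ have independent permutations. So, for fixed $x$,
$$
\mathbb E\bar\pi_a=e^{\mathrm ik_a\cdot\theta}\prod_w|\zeta_w|^{|k_{a,w}|}.
$$
This differs from $e^{\mathrm ik_a\cdot\theta}\xi^{|k_a|}$ by at most $\sum_w|k_{a,w}|\,||\zeta_w|-\xi|$. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, we get
$$
\mathcal R(x)\le CM\Big(\sum_a|s_a|^2+\sum_a|s_a|\,|\bar\pi_a-\mathbb E\bar\pi_a|+\sum_wt_w\,\big||\zeta_w|-\xi\big|\Big).
$$

A transposition changes $M\bar\pi_a$ by at most $4$. Lemma 4, applied to $\pm\operatorname{Re}\bar\pi_a\pm\operatorname{Im}\bar\pi_a$, gives $\mathbb E\,e^{tM|\bar\pi_a-\mathbb E\bar\pi_a|}\le4e^{16k_0t^2M}$. Average first over the coupling permutations, which are independent for different $a$. What remains factorizes over $w$. By the definition of $\omega$,
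$$
\frac1M\log\mathbb E\int We^{2\mathcal R}dx\le\sum_w\log\Phi_{r_w}+C\sum_a|s_a|^2+\sum_w\omega_{r_w,\xi}(Ct_w)+o(1).\tag{11}
$$

We also need the following consequence of shifting contours. If $A$ is periodic and holomorphic on $\Sigma$, then
$$
|\hat A(Q)|\le e^{-2\lambda|Q|}\sup_\Sigma|A|.\tag{12}
$$

*Step 3: the upper bound.* Write each added term as $\epsilon_f\sum_y\mathbf e_y\mathbf e_y^{\mathsf T}$ and expand. This gives $Z=\sum_{\mathcal D}\epsilon^{\mathcal D}Z_{\mathcal D}$. A *pattern* $\mathcal D$ selects a set of lifted nodes and pins the word at each of them. The number $\epsilon^{\mathcal D}$ is the product of their $\epsilon_f$. Let $\|\mathcal D\|$ be the sum of their degrees.

Formulas (8) and (9) hold for $Z_{\mathcal D}$ with modified functions $F^{\mathcal D}$ and $h^{\mathcal D}$. In $h^{\mathcal D}$, the factor of a pinned bond or coupling node is a single monomial. At a pinned site, the incident bits are fixed and the angle is omitted, so that $b=0$ there. The meter receives the pinned word instead of $y(0)$. By Lemma 12,
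$$
\mathbb EF^{\mathcal D}(b)\le\exp\Big(-\lambda|Q(b)|+\lambda\|\mathcal D\|+M\sum_w\eta_w\Big).
$$

At most $\|\mathcal D\|$ factors of $h$ are modified. On $\Sigma$, every modified factor has modulus at most $C$, and every original factor has modulus at least $1/2$. By (10),
$$
h^{\mathcal D}_x(X)=B(x)\,e^{M(S(X+\theta)-s_0)}A(X),\qquad\sup_\Sigma|A|\le C^{\|\mathcal D\|}e^{\mathcal R(x)},
$$
where $A$ is periodic and holomorphic on $\Sigma$. Convolve the assumed bound on $I_M$ with (12). Since $2\lambda>\rho$,
$$
|\hat h^{\mathcal D}_x(Q)|^2\le O(1)\,W(x)\,e^{2\mathcal R(x)}\,C^{\|\mathcal D\|}\,e^{2M(\gamma-s_0)+2\rho|Q|}.
$$
The sum $\sum_Qe^{(2\rho-\lambda)|Q|}$ is finite, and
$$
\sum_{\mathcal D}\epsilon^{\mathcal D}C^{\|\mathcal D\|}=\prod_f\big(1+\epsilon_f(2C)^{\deg f}\big)^M .
$$
Therefore
$$
\mathbb EZ\le O(1)\exp\Big(M\Big(2\gamma-2s_0+\sum_w\eta_w+\sum_f\epsilon_fC^{\deg f}\Big)\Big)\cdot\mathbb E\int We^{2\mathcal R}dx .
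$$
Together with (11), this proves item 1.

*Step 4: the lower bound.* By monotonicity, $Z\ge Z_0$. The logarithm of (8) is convex in the vector $(\log F(b))_b$. Average over the meters only. Jensen's inequality, Lemma 12, and (9) give
$$
\mathbb E_{\mathrm{meters}}\log Z\ge\log\int\sum_Qe^{-3\lambda|Q|}|\hat h_x(Q)|^2\,dx-M\sum_w\eta_w-O(1).\tag{13}
$$
For every $x$,
$$
W(x)\,e^{-2Ms_0}|I_M(0)|^2\overset{(a)}{=}\Big|\sum_Q\hat h_x(Q)\,\widehat{e^{-R_x}}(-Q)\Big|^2
\overset{(b)}{\le}O(1)\,e^{2\mathcal R(x)}\sum_Qe^{-3\lambda|Q|}|\hat h_x(Q)|^2 .
$$
Step $(a)$ integrates $h_xe^{-R_x}$ over $\mathbb T^n$ and uses (10). Step $(b)$ uses the Cauchy–Schwarz inequality and (12). So the logarithm on the right of (13) is at least $\log\int We^{-2\mathcal R}-2Ms_0-o(M)$.

Finally, $(\int W)^2\le\int We^{-2\mathcal R}\cdot\int We^{2\mathcal R}$. With Jensen's inequality, this gives
$$
\mathbb E\log\int We^{-2\mathcal R}\ge2\,\mathbb E\log\int W-\log\mathbb E\int We^{2\mathcal R}.
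$$
Lemma 11 and (11) now prove item 2. $\blacksquare$

## Appendix E: Proof of Theorem 18

Suppose that the distance never exceeds $A$. Taking $k$ disjoint copies multiplies $\operatorname{Val}$, $\underline L$, and $\overline L$ by $k$. Hence the distance is always zero. With $V_{ij}=\operatorname{Val}(\mathsf N_{ij})$, the bounds (5) give
$$
V_{ij}+V_{ji}-V_{ii}-V_{jj}\ge3\delta\qquad(i\neq j).\tag{14}
$$

View $V_{ij}$ as the value of a game with $q$ moves. Write the $t$-th move as $(\alpha^t,\nu^t)$. Here $\alpha^t$ contains the beliefs on $\mathsf A_i$, including its edges to $\mathsf I$, and $\nu^t$ contains all other beliefs. The payoff is
$$
a_i(\alpha)+\iota(\alpha,\nu)+b_j(\nu),
$$
where the three terms come from the nodes of $\mathsf A_i$, $\mathsf I$, and $\mathsf B_j$. The function $\iota$ is a fixed continuous function of finitely many beliefs. Let $H=\max|\iota|$.

*Bounding the relevant payoffs.* Consider the game with payoff $a_i$ alone, and let $v_i$ be its value. Call a move $\alpha^t$ *reasonable* if it changes the value of the current position in this game by at most $2H$. Optimal moves exist by compactness and continuity, and they are reasonable.

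The value of any position in the full game is within $H$ of the sum of its values in the separate games with payoffs $a_i$ and $b_j$. So a move $(\alpha^t,\nu^t)$ with unreasonable $\alpha^t$ is strictly worse for the player than the move with the same $\nu^t$ and an $\alpha^t$ that is optimal for $a_i$. Restricting both players to reasonable moves therefore leaves $V_{ij}$ unchanged. Every complete reasonable sequence satisfies $|a_i(\alpha)-v_i|\le2qH$.

*Discretization.* Fix $\varepsilon>0$. Partition $\mathcal B$ into finitely many cells, each with a representative. Take the cells so small that $\iota$ changes by at most $\varepsilon$ when the beliefs on the edges between $\mathsf A_i$ and $\mathsf I$ are replaced by their representatives. Make this replacement inside $\iota$. Also replace $a_i$ by $a_i-v_i$, rounded to a multiple of $\varepsilon$. The restricted game, with suprema and infima, now has a value within $2\varepsilon$ of $V_{ij}-v_i$.

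*Types.* The *type* of a complete reasonable sequence $(\alpha^1,\dots,\alpha^q)$ is its rounded payoff. The type of a shorter reasonable sequence $(\alpha^1,\dots,\alpha^t)$ is the set of all pairs
$$
\big(\text{cells of }\alpha^{t+1}\text{ on the edges to }\mathsf I,\ \ \text{type of }(\alpha^1,\dots,\alpha^{t+1})\big)
$$
with $\alpha^{t+1}$ reasonable. By backward induction, the types at each depth belong to a finite set that does not depend on $i$. Also by backward induction, the value of the discretized game depends on $i$ only through the type of the empty sequence.

Choose $i\ne i'$ for which these types agree. Then $|(V_{ij}-v_i)-(V_{i'j}-v_{i'})|\le4\varepsilon$ for all $j$. Using $j=i$ and $j=i'$ gives
$$
V_{ii'}+V_{i'i}-V_{ii}-V_{i'i'}\le8\varepsilon .
$$
For $\varepsilon<3\delta/8$, this contradicts (14). $\blacksquare$

## Appendix F: Proof of Corollary 20

Suppose that Conjecture 6 holds for all binary PD DE-NFGs. For $i<j$, let $\mu^{ij}$ be an optimal fixed point of $\mathsf N_{ij}$. Its messages on the edges at $\mathsf I$, in both directions, lie in a fixed compact set. Partition this set into finitely many cells of small diameter. By Ramsey's theorem, there are $i<j<k$ such that $\mu^{ij}$ and $\mu^{jk}$ give the same cell. Below, $o(1)$ refers to letting the diameter tend to zero.

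On $\mathsf N_{jj}$, use $\mu^{jk}$ on the edges of $\mathsf A_j$ and $\mu^{ij}$ on the edges of $\mathsf B_j$. On $\mathsf N_{ik}$, use the two remaining halves. The SPA equations hold exactly at all nodes outside $\mathsf I$, and up to $o(1)$ at the nodes of $\mathsf I$.

The nodes of $\mathsf I$ are fixed and PD. So their outputs are uniformly PD, and the numbers $Z_f$ and $Z_e$ at $\mathsf I$ are bounded away from zero. By (5), the logarithms of the two new Bethe values have the sum
$$
\overline L(\mathsf N_{ij})+\overline L(\mathsf N_{jk})+o(1)\ge-\tfrac12\delta-o(1).\tag{15}
$$

We now make the equations exact in each of the two graphs. Let $f\in\mathsf I$. For each edge $e=(f,f')$, put
$$
\Delta_e=\frac{Z_f}{Z_e}\,\mu_{e,f'}-o_{f,e}.
$$
This matrix is Hermitian, has norm $o(1)$, and satisfies $\langle\Delta_e,\mu_{e,f}\rangle=0$. Replace $\mathbf C_f$ by $\mathbf C_f+\sum_{e\in\partial f}\Delta_e\otimes\mathbf I$, where $\Delta_e$ acts on edge $e$. All messages have trace one. Hence $Z_f$ is unchanged, and the output along $e$ becomes $o_{f,e}+\Delta_e\propto\mu_{e,f'}$.

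The two modified DE-NFGs thus have exact fixed points with the same Bethe values as before. Each new Choi matrix lies between $(1-o(1))\mathbf C_f$ and $(1+o(1))\mathbf C_f$. So the modified DE-NFGs are PD, and $\overline L$ changes by $o(1)$ by monotonicity. Applying the conjecture to them bounds the sum of the two logarithms from above by
$$
\overline L(\mathsf N_{jj})+\overline L(\mathsf N_{ik})+o(1)\le-\tfrac32\delta+o(1).
$$
This contradicts (15). $\blacksquare$
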